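# HOW PESSIMISTIC CAN INSTANCE-WISE VALIDATION BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In domain generalisation (DG), validating a model on held-out instances of its training domains is generally believed to understate its error on new domains. We ask whether this is true of empirical risk minimisation (ERM), and by how much it can fail. We determine the worst case, up to absolute constants, for finite classes and VC classes at all sample sizes. With $n$ domains, $m$ instances per domain and $2^d$ hypotheses, where $d\le n$, the expected risk of regularised ERM on its own domains can exceed its risk on unseen domains by order $d/(n\sqrt m)$, and no more. This is the product of the two Rademacher rates that existing DG bounds add together. The upper bound needs no margin condition and no similarity between domains. For VC classes the exact order gains a factor $\ln(en/d)$, while for norm-bounded linear models the product law fails.

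## 1 INTRODUCTION

A model trained on several domains can be validated in two ways. *Instance-wise* validation holds out examples from the training domains, and *domain-wise* validation holds out whole domains. The DomainBed study [3] favours the first. *An Investigation of Domain Generalization with Rademacher Complexity* [1] argues for the second, on the grounds that instance-wise validation is optimistically biased.

That assertion is intuitive, since a model ought to do better where it has been trained. However, the bounds in [1] do not determine the sign of the bias, and there is an effect in the opposite direction. A model can only fit noise in regions where it has data, and those regions are over-represented in the training domains. We therefore ask: *how much worse can ERM be on the domains it was trained on than on domains it has never seen?*

Our main contribution is a sharp upper bound on this pessimism. It rests on a one-sided inequality for expected maxima: centred domain effects of any size, even when correlated with the covariance of the sampling noise, can lower an expected maximum only by the per-domain noise level times the logarithm of the number of hypotheses. We then construct environments that attain the bound.

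Our conclusions are: (i) Instance-wise validation of ERM can be pessimistic, even under pure covariate shift. (ii) For $2^d$ hypotheses and $d\le n$, its optimism can be of order $\sqrt{d/n}$, but its pessimism is at most of order $\sqrt{d/n}\cdot\sqrt{d/(mn)}$. (iii) This order is attained, and VC classes cost exactly one more logarithm. (iv) Rademacher complexity alone does not give such a bound.

## 2 RELATED WORK

**Theory of DG and Validation** The two-level sampling model is due to [4]. The Rademacher bound in [1] has one term for overfitting to instances and one for overfitting to domains, and [2] adds minimax lower bounds on excess risk. In federated learning, the difference between unseen-client and seen-client risk is called the participation gap [5]. We determine how negative its expectation can be.

The closest result on the sign of the bias is by Barnes and Dubrawski [6]. They prove that leakage between clusters is optimistic for a learner that minimises the *population* risk of its training distribution, and they note that this can fail for other learners. Their assumption corresponds to $m=\infty$. Rabinowicz and Rosset [7] derive a covariance correction for cross-validating linear predictors on correlated data. For ERM at finite $m$, the best general bound we can extract from earlier work is Equation 2 below. We improve it by a factor $\sqrt{d/n}$.

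**Gaussian Approximation of Maxima** Our proof replaces summands one at a time inside a smoothed maximum, a standard method [8]. Sharp Gaussian approximations under arbitrary covariance were recently obtained in [9], using an entropy perturbation to absorb Taylor errors. A martingale version, which also exploits Prékopa's theorem, is given in [10]. The correction in our Lemma 2 is in the same spirit, and we do not count the Gaussian approximation step as a contribution. Those results scale with the size of the summands. The summand contributed by a domain has size of order one however large $m$ is, so they do not supply our factor $m^{-1/2}$. The new step is Lemma 3, which handles domain effects of any size.

## 3 BOUNDING THE PESSIMISM OF INSTANCE-WISE VALIDATION

**Domain generalisation.** Domains $p_1,\dots,p_n$ are drawn independently from an environment $\mathcal E$. Given the domains, examples $z_{ij}\sim p_j$, $i\le m$, are drawn independently. A hypothesis $f\in\mathcal F$ has loss $\ell_f(z)\in[0,1]$ and risk $L_p(f)=\mathbb E_{z\sim p}\ell_f(z)$. Its unseen-domain, seen-domain and empirical risks are

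$$L^{\mathcal E}(f)=\mathbb E_{p\sim\mathcal E}L_p(f),\qquad L^{\rm seen}(f)=\frac1n\sum_jL_{p_j}(f),\qquad \hat L^{\mathcal E}(f)=\frac1{mn}\sum_{i,j}\ell_f(z_{ij}).$$

A *regularised ERM* is any minimiser $\hat f$ of $\hat L^{\mathcal E}+\Omega$, where $\Omega:\mathcal F\to[0,\infty)$ is fixed in advance. Ties may be broken arbitrarily. We assume throughout that minimisers and suprema are measurable. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Pessimism.** For a given trained model, instance-wise validation estimates $L^{\rm seen}$ without bias, and domain-wise validation estimates $L^{\mathcal E}$ without bias. We study

$$\Delta=\mathbb E\big[L^{\rm seen}(\hat f)-L^{\mathcal E}(\hat f)\big].\tag{1}$$

Let $\mathcal R_{kn}=\mathbb E\sup_f\frac1{kn}\sum_{i\le k,\,j\le n}\sigma_{ij}\ell_f(z_{ij})$, where the $\sigma_{ij}$ are independent random signs. Thus $\mathcal R_n$ and $\mathcal R_{mn}$ are the expectations of the two complexities in [1]. Symmetrisation, as carried out there, gives

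$$-2\mathcal R_n\le\Delta\le2\mathcal R_{mn}.\tag{2}$$

The upper bound also uses $\mathbb E\hat L^{\mathcal E}(\hat f)\le\mathbb EL^{\mathcal E}(\hat f)$, which follows from $\mathbb E\inf(\hat L^{\mathcal E}+\Omega)\le\inf(L^{\mathcal E}+\Omega)$.

### 3.1 Bound for Finite Classes

**Theorem 1.** *For every environment, every finite class $\mathcal F$ and every regularised ERM,*

$$\Delta\le\frac{C\ln|\mathcal F|}{n\sqrt m}.$$

Appendix A contains the proof.

**Discussion** A rate of $1/n$ usually requires a margin or curvature condition. Theorem 1 has neither, and it is necessarily one-sided. Let each domain be a point mass at a uniformly random element of $\{1,\dots,d\}\times\{0,1\}$, with $d\le n$, and let $\mathcal F$ contain all labellings. Under zero–one loss, $L^{\mathcal E}\equiv1/2$ and $L^{\rm seen}=\hat L^{\mathcal E}$, so ERM has $\Delta\asymp-\sqrt{d/n}$ for every $m$. The empirical risk *maximiser* has the opposite value. Theorem 1 is therefore a property of minimisation, and cannot follow from uniform convergence.

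### 3.2 From Finite Classes to VC Classes

**Theorem 2.** *Let $\mathcal F$ be a binary class of VC dimension at most $d$, where $1\le d\le n$, with zero–one loss. For every environment and every regularised ERM,*

$$\Delta\le\frac{Cd\ln(en/d)}{n\sqrt m}.$$

The proof, in Appendix B, discretises $\mathcal F$. Only the within-domain noise incurs a discretisation error, which preserves the factor $m^{-1/2}$.

### 3.3 From Bounds to Validation

Neither bound depends on $\Omega$. Along an entire regularisation path, the expected instance-wise error is therefore a *lower* bound on the expected unseen-domain error, up to the stated term. If every regularisation strength has poor expected instance-wise performance, then no fixed strength does materially better on new domains. These statements concern bias. On a single draw of the domains, the difference in Equation 1 can fluctuate by order $n^{-1/2}$.

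## 4 TIGHTNESS OF THE BOUNDS

We now consider two questions. (1) *Can the pessimism allowed by these bounds occur?* (2) *Is $\Delta\le C\mathcal R_n\mathcal R_{mn}$ true for general classes?*

### 4.1 The Worst-Case Order

Let $\Delta_{\rm fin}$ be the supremum of $\Delta$ over environments, losses, regularised ERMs and classes with $|\mathcal F|\le2^d$. Let $\Delta_{\rm VC}$ be the corresponding supremum for zero–one loss and VC dimension at most $d$.

**Theorem 3.** *Let $d,m,n$ be positive integers. Up to absolute constants, if $d\le n$ then*

$$\Delta_{\rm fin}\asymp\frac d{n\sqrt m},\qquad\Delta_{\rm VC}\asymp\frac{d\ln(en/d)}{n\sqrt m},$$

*and if $d\ge n$ then $\Delta_{\rm fin}\asymp\Delta_{\rm VC}\asymp\min\{1,\sqrt{d/(mn)}\}$. The lower bounds hold for unregularised ERM with zero–one loss, in environments whose domains share the same $p(y|x)$.*

The constructions are in Appendix C.

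**Discussion** In these environments a default label is slightly better everywhere, and each region of the input space appears only in rare domains. ERM abandons the default only where it has seen unlucky labels, and the seen domains give those regions extra weight. The theorem also locates the transition: the upper bound in Equation 2 has the right worst-case order until the number of domains exceeds $d$.

### 4.2 Linear Models

**Proposition 1.** *Let $\mathcal F=\{x\mapsto w\cdot x:w\in\mathbb R^n,\ \|w\|_2\le1\}$, with $\|x\|_2\le1$, $y\in\{0,1\}$ and loss $|y-w\cdot x|/2$. There is an environment in which an ERM has $\Delta\ge c/\sqrt{mn}$.*

Appendix D gives the proof. Here $\mathcal R_n\mathcal R_{mn}\le1/(n\sqrt m)$, so the product law fails by a factor of order $\sqrt n$.

## 5 CONCLUSION

Instance-wise validation of ERM is not always optimistic. For finite and VC classes, its pessimism is limited by the product of the domain-level and instance-level rates, with one extra logarithm in the VC case. The two questions of Section 4 have the following answers. (1) Yes: the worst-case order is attained for all $d,m,n$. (2) No: for high-dimensional linear models, the pessimism can be of the same order as the instance-level Rademacher bound.

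## REFERENCES

[1] *An Investigation of Domain Generalization with Rademacher Complexity.* Manuscript.

[2] H. Gouk, O. Bohdal, D. Li, T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.

[3] I. Gulrajani, D. Lopez-Paz. In search of lost domain generalization. ICLR, 2021.

[4] G. Blanchard, G. Lee, C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. NeurIPS, 2011.

[5] H. Yuan, W. Morningstar, L. Ning, K. Singhal. What do we mean by generalization in federated learning? ICLR, 2022.

[6] M. Barnes, A. Dubrawski. On the interaction effects between prediction and clustering. AISTATS, 2019.

[7] A. Rabinowicz, S. Rosset. Cross-validation for correlated data. JASA, 2022.

[8] S. Chatterjee. A simple invariance theorem. Preprint, 2005.

[9] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

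[10] Z.-Y. Su, X. Sun. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

[11] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

[12] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

## A PROOF OF MAIN RESULT

Call a random vector $U\in\mathbb R^K$ *$b$-regular* if it is centred and either $\|U\|_\infty\le b$ almost surely, or it is Gaussian with coordinate variances at most $b^2$. Write $\max v$ for the largest coordinate of $v$.

**Theorem 4.** *Let $(\theta_j,U_j)$, $j\le N$, be independent pairs, with $U_j$ being $b$-regular conditionally on $\theta_j$. Let $Y_j\in\mathbb R^K$ be any integrable function of $\theta_j$ with mean zero. Let $G$ be centred Gaussian with covariance $\sum_j\operatorname{Cov}(U_j)$. For every $r\in\mathbb R^K$,*

$$\mathbb E\max\Big(r+\sum_jU_j\Big)-Cb\ln K\le\mathbb E\max(r+G)\le\mathbb E\max\Big(r+\sum_j(Y_j+U_j)\Big)+Cb\ln K.$$

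By scaling, we may take $b=\varepsilon\le1/4$, a small absolute constant. The constants in Sections A.1 and A.2 do not depend on $\varepsilon$.

### A.1 Estimates for a Smoothed Maximum

Put $\operatorname{lse}(x)=\ln\sum_fe^{x_f}$ and $\pi_f(x)=e^{x_f-\operatorname{lse}(x)}$. For a centred, possibly degenerate, Gaussian vector $Z$, define

$$\Phi(x)=\mathbb E\operatorname{lse}(x+Z),\qquad P_f(x)=\partial_f\Phi(x)=\mathbb E\pi_f(x+Z),\qquad s_f=\nabla\ln P_f.$$

Then $\sum_fP_f=1$ and $\sum_fP_fs_f=0$. Since $\nabla\pi_f=\pi_f(\mathbf e_f-\pi)$, where $\mathbf e_f$ is a coordinate vector, we have $\|s_f\|_1\le2$.

Prékopa's theorem [11] says that marginals of log-concave functions are log-concave. Each $\pi_f$ is log-concave, and hence so is $P_f$. Therefore

$$c_f^x(u)=\ln P_f(x)+s_f(x)\cdot u-\ln P_f(x+u)$$

is convex, nonnegative and zero at $u=0$. It follows that $q_f^x=1-e^{-c_f^x}$ satisfies

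$$q_f^x(tu)\le q_f^x(u)\quad(0\le t\le1),\qquad q_f^x(u)\le q_f^x(u+v)+q_f^x(u-v).\tag{3}$$

For a covariance matrix $\Sigma$, let $|v|_\Sigma^2=v^\top\Sigma v$ and

$$A_\Sigma(x)=\sum_fP_f(x)\,s_f(x)^\top\Sigma\mathbf e_f,\qquad J_\Sigma(x)=\sum_fP_f(x)|s_f(x)|_\Sigma^2.$$

Both are linear in $\Sigma$. We omit $x$ and $\Sigma$ when they are fixed.

In the next three lemmas, $U$ is $\varepsilon$-regular with covariance $\Sigma$, so $|v|_\Sigma\le\varepsilon\|v\|_1$. Put $\omega_a=\varepsilon+e^{|a\cdot U|}-1$. If $\|a\|_1,\|s\|_1\le2$, then

$$\mathbb E\big[\omega_a\,(s\cdot U)^2e^{2|s\cdot U|}\big]\le C\varepsilon|s|_\Sigma^2.\tag{4}$$

This is immediate for bounded $U$, and follows from Hölder's inequality for Gaussian $U$.

**Lemma 1.** *Let $\rho_f(u)=P_f(x+u)-P_f(x)(1+s_f(x)\cdot u)$. For $t\in[0,1]$ and vectors $a_f$ with $\|a_f\|_1\le2$,*

$$\sum_fP_f\,\mathbb Eq_f(2U)\le CJ,\qquad\sum_f\mathbb E\big[\omega_{a_f}|\rho_f(tU)|\big]\le C\varepsilon J.$$

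*Proof.* Let $\psi(v)=e^v-1-v$, so that $0\le\psi(v)\le v^2e^{|v|}$. By definition,

$$\rho_f(u)=P_f\big[\psi(s_f\cdot u)-e^{s_f\cdot u}q_f(u)\big],\qquad\sum_f\rho_f(u)=0.\tag{5}$$

For $q\in[0,1]$ we have $q\le e\,(e^vq+\psi(v))$, as one sees by treating $v\ge-1$ and $v<-1$ separately. Equation 5 then gives

$$\sum_fP_fq_f(u)\le2e\sum_fP_f\psi(s_f\cdot u).$$

Taking $u=2U$ and using Equation 4 with $a=0$ proves the first claim.

For the second claim, Equation 4 controls the $\psi$ term of Equation 5. By Equation 3 and the first claim, it remains to show

$$\mathbb E\big[\omega_{a_f}e^{|s_f\cdot U|}q_f(U)\big]\le C\varepsilon\,\mathbb Eq_f(2U).\tag{6}$$

For bounded $U$, the weight multiplying $q_f(U)$ is at most $C\varepsilon$, and Equation 3 suffices.

For Gaussian $U$, write $U=\Gamma(\xi+\xi')$ with $\Gamma=\Sigma^{1/2}$. Here $\xi$ is the projection of a standard normal vector onto the span of $\Gamma a_f$ and $\Gamma s_f$, and $\xi'$ is the independent orthogonal component. The weight is at most $C\varepsilon e^{C\|\xi\|_2}$. Since the span has dimension at most two, this bound times the density of $\xi$ is at most $C\varepsilon$ times the density of $2\xi$. So the left side of Equation 6 is at most $C\varepsilon\,\mathbb Eq_f(\Gamma(2\xi+\xi'))$. Now apply the second part of Equation 3 with $v=\sqrt3\,\Gamma\xi''$, where $\xi''$ is an independent copy of $\xi'$. Both resulting arguments have the law of $2U$. $\square$

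**Lemma 2.** *Define $D\in\mathbb R^K$ by $D_f=\frac12s_f\cdot U-\ln\mathbb Ee^{s_f\cdot U/2}$, so that $\mathbb Ee^{D_f}=1$. For small enough $\varepsilon$,*

$$\big|\mathbb E\Phi(x+U)-\Phi(x)-A/2\big|\le C\varepsilon J,\tag{7}$$

$$\mathbb E\Phi(x+U+D)\ge\Phi(x)+A/2+J/4,\tag{8}$$

$$\mathbb E\Phi(x+U-D)\le\Phi(x)+A/2-J/8.\tag{9}$$

*Proof.* We have

$$\Phi(x+U)-\Phi(x)=\int_0^1\sum_fU_f\big[P_f(1+ts_f\cdot U)+\rho_f(tU)\big]\,dt.$$

Taking expectations and applying Lemma 1 with $a_f=\mathbf e_f$ gives Equation 7.

Let $V_f=s_f\cdot U$ and $v_f=\mathbb EV_f^2\le4\varepsilon^2$. Taylor expansion, with remainders bounded by Equation 4, gives

$$\ln\mathbb Ee^{V_f/2}=\tfrac18v_f+O(\varepsilon v_f),\qquad\mathbb E(1+V_f)e^{-V_f/2}=1-\tfrac38v_f+O(\varepsilon v_f).$$

Consequently,

$$\mathbb E(1+V_f)D_f=\tfrac38v_f+O(\varepsilon v_f),\qquad\mathbb E(1+V_f)(e^{-D_f}-1)=-\tfrac14v_f+O(\varepsilon v_f).$$

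Both $|D_f|$ and $|e^{-D_f}-1|$ are at most $C\omega_{s_f}$. Lemma 1 therefore yields

$$\mathbb E\sum_fP_f(x+U)D_f=\tfrac38J+O(\varepsilon J),\qquad\mathbb E\sum_fP_f(x+U)(e^{-D_f}-1)=-\tfrac14J+O(\varepsilon J).$$

At $w=x+U$, convexity gives $\Phi(w+D)-\Phi(w)\ge P(w)\cdot D$. Also,

$$\Phi(w-D)-\Phi(w)=\mathbb E_Z\ln\sum_f\pi_f(w+Z)e^{-D_f}\le\sum_fP_f(w)(e^{-D_f}-1).$$

Combining these estimates with Equation 7 proves Equations 8 and 9. $\square$

The next lemma shows that an arbitrary shift pays for the change it causes in $A$ through its gain from convexity.

**Lemma 3.** *For any $x,y\in\mathbb R^K$, put $w=x+y$ and $B=\Phi(w)-\Phi(x)-P(x)\cdot y\ge0$. Then*

$$|A(w)-A(x)|\le C\varepsilon\,(J(w)+B),\qquad J(x)\le C\,(J(w)+B).$$

*Proof.* Direct calculation gives $B=\mathbb E\,\mathrm{KL}(\pi(x+Z)\,\|\,\pi(w+Z))$. Let $h_f=(\sqrt{P_f(x)}-\sqrt{P_f(w)})^2$. Relative entropy dominates squared Hellinger distance and is jointly convex, so

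$$\sum_fh_f\le\mathrm{KL}(P(x)\|P(w))=\sum_fP_f(x)c_f^x(y)\le B.\tag{10}$$

Let $\delta_f=|s_f(w)-s_f(x)|_\Sigma\le4\varepsilon\le1$. For every $v$,

$$(s_f(w)-s_f(x))\cdot v=c_f^x(y)+c_f^w(v)-c_f^x(y+v)\le c_f^x(y)+c_f^w(v).$$

Take $v=2H$ with $H\sim N(0,\Sigma)$. The left side is at least $\delta_f$ with probability at least $0.3$. On that event,

$$\delta_f-c_f^x(y)\le\min\{1,c_f^w(2H)\}\le2q_f^w(2H).$$

Hence $\delta_f\le c_f^x(y)+7\,\mathbb Eq_f^w(2H)$. Using $P_f(x)\le2P_f(w)+2h_f$, Equation 10, and Lemma 1 applied to $H$ at $w$, we obtain

$$\sum_fP_f(x)\delta_f\le C(J(w)+B).\tag{11}$$

Next, $|P_f(x)-P_f(w)|\le h_f+2\sqrt{h_fP_f(w)}$ and $|s_f(w)|_\Sigma\le1$. Thus

$$\sum_f|P_f(x)-P_f(w)|\,|s_f(w)|_\Sigma\le2B+J(w).\tag{12}$$

Since $|v^\top\Sigma\mathbf e_f|\le\varepsilon|v|_\Sigma$, Equations 11 and 12 prove the first claim. The second follows from Equations 10 and 11 together with

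$$J(x)\le2\sum_fP_f(x)\delta_f+2\sum_f\big(2P_f(w)+2h_f\big)|s_f(w)|_\Sigma^2.\qquad\square$$

### A.2 Proof of Theorem 4

Let $\Sigma_j=\operatorname{Cov}(U_j)=\mathbb E\operatorname{Cov}(U_j|\theta_j)$, and take independent $G_j\sim N(0,\Sigma_j)$. These vectors are $\varepsilon$-regular. Define $\Phi_j$ using $Z=G_{j+1}+\dots+G_N$, so that $\Phi_N=\operatorname{lse}$ and $\Phi_0(r)=\mathbb E\operatorname{lse}(r+G)$. At step $j$, the symbols $P,A,J$ refer to $\Phi_j$. Equation 7 gives

$$\big|\Phi_{j-1}(x)-\Phi_j(x)-\tfrac12A_{\Sigma_j}(x)\big|\le C\varepsilon J_{\Sigma_j}(x).\tag{13}$$

For the right-hand inequality, set $x_0=r$ and $x_j=x_{j-1}+Y_j+U_j+D_j$. Here $D_j$ is the vector of Lemma 2 for $\Phi_j$, the point $w=x_{j-1}+Y_j$, and the law of $U_j$ given $\theta_j$. Write $x=x_{j-1}$ and $\Sigma=\operatorname{Cov}(U_j|\theta_j)$. Equation 8 and Lemma 3 give, for small $\varepsilon$,

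$$\begin{aligned}
\mathbb E[\Phi_j(x_j)\mid\text{past},\theta_j]
&\ge\Phi_j(x)+P(x)\cdot Y_j+B+\tfrac12A_\Sigma(w)+\tfrac14J_\Sigma(w)\\
&\ge\Phi_j(x)+P(x)\cdot Y_j+\tfrac12A_\Sigma(x)+\tfrac18\big(B+J_\Sigma(w)\big)\\
&\ge\Phi_j(x)+P(x)\cdot Y_j+\tfrac12A_\Sigma(x)+cJ_\Sigma(x).
\end{aligned}$$

Average over $\theta_j$, which is independent of the past. The term in $Y_j$ vanishes and $\Sigma$ becomes $\Sigma_j$. For small $\varepsilon$, Equation 13 then gives $\mathbb E\Phi_j(x_j)\ge\mathbb E\Phi_{j-1}(x_{j-1})$.

Each $e^{D_{j,f}}$ has mean one given the past, so

$$\mathbb E\max\sum_jD_j\le\ln\sum_f\mathbb E\exp\Big(\sum_jD_{j,f}\Big)=\ln K.\tag{14}$$

Since $\max\le\operatorname{lse}\le\max+\ln K$, we conclude that

$$\mathbb E\max(r+G)\le\Phi_0(r)\le\mathbb E\operatorname{lse}(x_N)\le\mathbb E\max\Big(r+\sum_j(Y_j+U_j)\Big)+2\ln K.$$

For the left-hand inequality, use instead $x_j=x_{j-1}+U_j-D_j$, with $D_j$ formed at $x_{j-1}$. Averaging Equation 9 over $\theta_j$ and applying Equation 13 gives $\mathbb E\Phi_j(x_j)\le\mathbb E\Phi_{j-1}(x_{j-1})$. Equation 14 still holds, so

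$$\mathbb E\max\Big(r+\sum_jU_j\Big)\le\mathbb E\operatorname{lse}(x_N)+\ln K\le\mathbb E\max(r+G)+2\ln K.$$

Undoing the scaling proves the theorem with constant $2/\varepsilon$. $\square$

### A.3 Proof of Theorem 1

Define vectors indexed by $f\in\mathcal F$:

$$r(f)=-n\big(L^{\mathcal E}(f)+\Omega(f)\big),\qquad Y_j(f)=L^{\mathcal E}(f)-L_{p_j}(f),\qquad W_{ij}(f)=\frac{L_{p_j}(f)-\ell_f(z_{ij})}m.$$

Put $Y=\sum_jY_j$ and $W=\sum_{i,j}W_{ij}$. Then $\hat f$ maximises $r+Y+W$, and $n\Delta=-\mathbb EY(\hat f)$. Hence

$$n\Delta\le\mathbb E\sup_{\mathcal F}(r+W)-\mathbb E\sup_{\mathcal F}(r+Y+W).\tag{15}$$

Given the domains, let $U_j$ be independent centred Gaussian vectors with the conditional covariances of $\sum_iW_{ij}$. Each is conditionally $m^{-1/2}$-regular.

First apply Theorem 4 conditionally on the domains to the $mn$ vectors $W_{ij}$, with $b=1/m$, no shifts, and offset either $r$ or $r+Y$. Replacing $W$ by $\sum_jU_j$ changes each expectation in Equation 15 by at most $C\ln|\mathcal F|/m$. Then apply Theorem 4 to $Y_j$ and $U_j$, with $\theta_j=p_j$ and $b=m^{-1/2}$. Together these give

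$$\mathbb E\max(r+W)-\mathbb E\max(r+Y+W)\le\frac{C\ln|\mathcal F|}{\sqrt m}.\tag{16}$$

Equations 15 and 16 prove the theorem. $\square$

## B PROOF OF THEOREM 2

We use two standard facts [12]. First, under any probability measure, the loss class has $L_2$ covering number at most $(e/t)^{Cd}$ at radius $t\le1$. Second, by Dudley's inequality, consider any set of differences of these losses that contains zero and has empirical $L_2$ radius $\tau$ on $N$ points. Its empirical Rademacher complexity is at most $CI(\tau)/\sqrt N$, where $I(\tau)=\int_0^\tau\sqrt{d\ln(e/t)}\,dt$.

Let $\bar p=\mathbb E_{p\sim\mathcal E}\,p$ and $\delta^2=d\ln(en/d)/n\le1$. Partition $\mathcal F$ into $K$ cells whose losses have $L_2(\bar p)$ diameter at most $2\delta$, with $\ln K\le Cn\delta^2$. Let $\mathcal H$ consist of all $\ell_f-\ell_g$ with $f,g$ in the same cell.

In each cell, choose a representative at which $r$ is within $\eta$ of its supremum over the cell. Restricting the second supremum in Equation 15 to the representatives can only increase the right side. Restricting the first costs at most

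$$\eta+\mathbb E\sup_{f,g\text{ in one cell}}\big(W(f)-W(g)\big)\le\eta+2n\mathcal R_{mn}(\mathcal H),$$

by symmetrisation given the domains. Applying Equation 16 to the representatives and letting $\eta\to0$ gives

$$\Delta\le C\delta^2/\sqrt m+2\mathcal R_{mn}(\mathcal H).\tag{17}$$

For $k\in\{1,m\}$, let $\tau_k^2=\mathbb E\sup_{h\in\mathcal H}\frac1{kn}\sum_{i\le k,\,j}h(z_{ij})^2$. Subadditivity of the supremum gives $\tau_m\le\tau_1$. The function $I$ is increasing and concave, and $I(\delta)\le C\sqrt n\,\delta^2$. Jensen's inequality therefore gives

$$\mathcal R_{kn}(\mathcal H)\le\frac{CI(\tau_k)}{\sqrt{kn}}\le\frac{C\delta(\delta+\tau_k)}{\sqrt k}.\tag{18}$$

The points $z_{11},\dots,z_{1n}$ are i.i.d. from $\bar p$, and $t\mapsto t^2$ is 2-Lipschitz on $[-1,1]$. Symmetrisation and contraction give

$$\tau_1^2\le4\delta^2+4\mathcal R_n(\mathcal H)\le C\delta(\delta+\tau_1).$$

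Thus $\tau_m\le\tau_1\le C\delta$, and Equations 17 and 18 finish the proof. $\square$

## C PROOF OF THEOREM 3

For $d\le n$, the upper bounds are Theorems 1 and 2. For $d\ge n$, they follow from $\Delta\le1$, Equation 2, and the standard bound $\mathcal R_{mn}\le C\sqrt{d/(mn)}$, which holds for both types of class.

Both constructions below include a null input whose label is 0 and on which all hypotheses predict 0. Any probability not otherwise assigned by $\mathcal E$ goes to the point mass at this input. Every other input has label 1 with probability $1/2-\gamma$, so predicting 1 there costs $2\gamma$ more than predicting 0. Let $T_x$ be the number of training labels 1 at $x$ minus the number of labels 0. We use $\mathrm{KL}(\mathrm{Ber}(\frac12-\gamma)\|\mathrm{Ber}(\frac12))\le4\gamma^2$.

### C.1 Rare Regions

Take $d'=\min\{d,n\}$ disjoint blocks, each with $k=\min\{m,\lfloor d/d'\rfloor\}$ inputs, and put $\gamma=\frac1{30}\sqrt{k/m}$. The environment gives probability $1/(2n)$ to the uniform distribution on each block. Let $\mathcal F$ contain all labellings of these inputs. It has at most $2^d$ members and VC dimension at most $d$.

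Use the ERM $\hat f(x)=\mathbf 1\{T_x>0\}$. If $N_x$ counts the training domains supported on the block of $x$, then comparison with the all-zero hypothesis gives

$$\Delta=\frac{2\gamma}{nk}\sum_x\mathbb E\big[\hat f(x)(N_x-\tfrac12)\big]\ge\frac\gamma{nk}\sum_x\Pr(T_x>0),$$

because $T_x>0$ forces $N_x\ge1$.

We have $\Pr(N_x=1)\ge1/4$. Given $N_x=1$, the input $x$ is sampled $m/k$ times on average, and at least once with probability at least $1-e^{-1}$. With fair labels, $T_x>0$ would therefore have conditional probability at least $(1-e^{-1})/4>0.15$. By Pinsker's inequality, the label bias changes this by at most $\sqrt{2\gamma^2m/k}<0.05$. Hence

$$\Delta\ge\frac{d'\gamma}{40n}=\frac{d'}{1200\,n}\sqrt{\frac km}.$$

This proves all the lower bounds except for the logarithm in $\Delta_{\rm VC}$.

### C.2 The Logarithm

Let $M=\lfloor\sqrt{n/d}\rfloor$. We may assume that $M$ exceeds a large absolute constant, since otherwise Section C.1 suffices. Put

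$$\gamma=\frac1{30\sqrt m},\qquad\eta=\frac1{300},\qquad\lambda=\eta^3\ln M,\qquad t=\lceil\eta\ln M\rceil\le2\eta\ln M.$$

Take $d$ groups of $M$ inputs, and let the environment give probability $\lambda/n$ to the point mass at each input. The total is at most $\lambda/M\le1$. Let $\mathcal F$ contain the hypotheses that predict 1 on at most one input per group. Its VC dimension is $d$.

Fix a group and any ERM. Let $\hat x$ be the input it selects, with $T_{\hat x}=N_{\hat x}=0$ if it selects none. Here $N_x$ counts the training domains at $x$. Then $T_{\hat x}=\max\{0,\max_xT_x\}$, and the group contributes at least $\frac{2\gamma}n(\mathbb EN_{\hat x}-\lambda)$ to $\Delta$.

Call a non-null training domain *misleading* if its labels 1 outnumber its labels 0 by at least $\sqrt m/2$. With fair labels this has probability at least $3/32$, by symmetry and the Paley–Zygmund inequality for the squared label balance. By Pinsker's inequality, its true probability is some $g\ge0.04$.

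Let $E_x$ be the event that $N_x=t$ and all $t$ of these domains are misleading. Then

$$\kappa:=\Pr(E_x)=\binom nt\Big(\frac{g\lambda}n\Big)^t\Big(1-\frac\lambda n\Big)^{n-t}\ge\Big(\frac{\eta^2}{50}\Big)^te^{-2\lambda}\ge\frac1M.$$

For $x\ne x'$, the multinomial formula and $n\ge M^2$ give

$$\Pr(E_x\cap E_{x'})\le\kappa^2(1-\lambda/n)^{-2t}\le2\kappa^2.$$

By the second moment method, some $E_x$ in the group occurs with probability at least $1/3$. Thus $\mathbb ET_{\hat x}\ge t\sqrt m/6$.

On the other hand, Hoeffding's lemma given the domains yields $\mathbb E\exp(uT_x-u^2mN_x/2)\le1$ for $u\ge0$. Summing over the $M+1$ possible selections and applying Jensen's inequality gives

$$u\,\mathbb ET_{\hat x}-\tfrac12u^2m\,\mathbb EN_{\hat x}\le\ln(M+1).$$

Optimising over $u$, we obtain

$$\mathbb EN_{\hat x}\ge\frac{t^2}{72\ln(M+1)}\ge\frac{\eta^2\ln M}{144}\ge2\lambda.$$

Summing over the groups gives $\Delta\ge2\gamma d\lambda/n\ge cd\ln(en/d)/(n\sqrt m)$, for every tie-breaking rule. $\square$

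## D PROOF OF PROPOSITION 1

Use the environment of Section C.1 with $d=n$, so that $k=1$. Take the inputs to be the coordinate vectors of $\mathbb R^n$ and the null input to be the origin.

Replacing a negative $w_x$ by zero never increases the loss. For $w\ge0$, the empirical risk is a constant minus $T\cdot w/(2mn)$. Hence $\hat w=T^+/\|T^+\|_2$ is an ERM, where $T^+$ is the coordinatewise positive part and $0/0=0$.

Put $a=\|T^+\|_1$ and $b=\|T^+\|_2$. The expected loss at input $x$ is a constant plus $\gamma\hat w_x$, so

$$\Delta=\frac\gamma n\sum_x\mathbb E\big[\hat w_x(N_x-\tfrac12)\big]\ge\frac\gamma{2n}\mathbb E[a/b].$$

With probability at least $0.01$, a given input has exactly one training domain and that domain is misleading. Thus $\mathbb Ea\ge cn\sqrt m$. Making the labels fair increases $T^+$ stochastically, so $\mathbb Eb^2\le mn/2$. By Cauchy–Schwarz and $a\le\sqrt n\,b$,

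$$(\mathbb Ea)^2\le\mathbb E[a/b]\,\mathbb E[ab]\le\sqrt n\,\mathbb E[a/b]\,\mathbb Eb^2.$$

Therefore $\mathbb E[a/b]\ge c\sqrt n$, and $\Delta\ge c/\sqrt{mn}$. $\square$
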